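# The Limits of the Loss Trick in Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The structured prediction estimator of Ciliberto, Rudi and Rosasco minimizes a weighted sum of losses. Its consistency and its polynomial rates rest on a Hilbert space factorization of the loss, a property preserved by composition with analytic functions. We prove that analyticity cannot be weakened, even if the ridge weights are replaced by arbitrary functions of the inputs. For every continuous non-analytic $F$ there is a factorizable loss $\Delta_0$ such that all weights with a polynomial rate in well-specified binary classification are inconsistent for $F\circ\Delta_0$.

The same obstruction affects two standard losses. For the squared Wasserstein distance on the square, the best rate compatible with consistency is $(\log n)^{-\Theta(1)}$. For the Huber loss in $\mathbb R^D$, a noiseless cubic regression problem requires $\exp(\Omega(D^{1/3}))$ examples, even when the weights are chosen with knowledge of the test label.

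## 1 Introduction

A convenient way to predict structured outputs is to compute weights from the inputs and then minimize the weighted loss to the training labels. Ciliberto, Rudi and Rosasco [1] justified this "loss trick" for kernel ridge weights. They proved universal consistency, and a rate $n^{-1/4}$ on well-specified problems, for losses that factor through a Hilbert space. Their main tool for building new such losses is closure under analytic functions [1, Thm. 19, point 6].

The estimator itself is defined for any continuous loss, and many other weights are available [2]. One might therefore hope that analyticity is an artifact of the proof, or at worst a defect of ridge regression. We show that it is neither. A function $F$ preserves the existence of weights that are both consistent and polynomially fast if and only if $F$ is real analytic. We also obtain quantitative lower bounds for the planar Wasserstein loss and the multivariate Huber loss.

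Sec. 2 defines the estimators. Sec. 3 shows that fast weights must perform a form of analytic continuation, and Sec. 4 states the resulting lower bounds. Sec. 5 discusses earlier work and Sec. 6 lists open questions. All proofs are in the Appendix.

## 2 Weighted Estimators for Structured Prediction

Let $\mathcal Y$ be a compact metric space and $\Delta:\mathcal Y\times\mathcal Y\to\mathbb R$ a continuous loss. For a distribution $\rho$ on $\mathcal X\times\mathcal Y$, write $\mathcal E(f)=\int\Delta(f(x),y)\,d\rho$ and $\mathcal E^*=\inf_f\mathcal E(f)$. Given independent examples $(x_i,y_i)_{i\le n}$, we consider

$$
\hat f_n(x)\in\operatorname*{argmin}_{z\in\mathcal Y}S(z),\qquad S(z)=\sum_{i=1}^n\alpha_i\,\Delta(z,y_i).\tag{1}
$$

A *weight rule* specifies, for each $n$, the vector $\alpha\in\mathbb R^n$ as a measurable function of $(x,x_1,\dots,x_n)$. The rule of [1] is $\alpha=(\mathbf K+n\lambda I)^{-1}\mathbf K_x$, with $\mathbf K_{ij}=k(x_i,x_j)$ and $(\mathbf K_x)_i=k(x,x_i)$.

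We call $\Delta$ *embeddable* if

$$
\Delta(z,y)=\langle\psi_1(z),\psi_2(y)\rangle\tag{2}
$$

for continuous maps $\psi_1,\psi_2$ into a separable Hilbert space. This is equivalent to Assumption 1 of [1], as one sees by taking $\psi=(\psi_1,\psi_2)$.

**Intuition.** In high dimension, a test input has correlation close to $0$ with every training input, and correlation $1$ with itself. Weights that learn polynomials must therefore extrapolate functions of the correlation from a small neighborhood of $0$ to the point $1$. Eq. (1) applies this extrapolation to the loss. Near a non-analytic point it gives some poor outputs very negative scores, and the argmin selects one of them.

**Notation and Assumptions.** One input distribution and one kernel suffice for all our results. Put $c_j=\sqrt6/(\pi j)$ and

$$
\mathcal X=\{(c_j\varepsilon_j)_{j\ge1}:\varepsilon_j=\pm1\}\subset\ell_2,\qquad k(x,x')=e^{-\|x-x'\|^2/2}.
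$$

The signs $\varepsilon_j(x)$ of an input are independent and uniform. The set $\mathcal X$ is compact and $k$ is continuous and universal, as required in [1]. Let $\mathcal H$ be the RKHS of $k$. For a vector-valued $\Phi=(\Phi_j)_j$, put $\|\Phi\|_{\mathcal G}^2=\sum_j\|\Phi_j\|_{\mathcal H}^2$.

We ask only for weak forms of the two guarantees in [1]. A rule is *consistent for $\Delta$* if $\mathbb E\,\mathcal E(\hat f_n)\to\mathcal E^*$ for every $\rho$ with the above input marginal. Its rate is measured only on well-specified binary classification:

$$
r_n=\sup_{\|\eta\|_{\mathcal H}\le1}\mathbb E\Big[\,|\eta(x)|\;\mathbf 1\Big\{\operatorname{sign}\sum_i\alpha_iy_i\ne\operatorname{sign}\eta(x)\Big\}\Big].
$$

Here $y_i=\pm1$ has conditional mean $\eta(x_i)$, and $\operatorname{sign}0=1$. The rule has a *polynomial rate* if $r_n=O(n^{-r})$ for some $r>0$. The following standard facts are our baselines.

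**Proposition 1.**

1. *Ridge weights with $\lambda=n^{-\theta}$, $0<\theta<1$, are consistent for every embeddable loss and have $r_n=O(n^{-\min(\theta,1-\theta)/2})$.*
2. *Some rule is consistent for every continuous loss and has $r_n=O((\log n)^{-1/2})$.*

## 3 Extrapolation Framework

The comparison inequality of [1] bounds prediction error by regression error. For weight rules there is a converse. Write $A=\sum_i\alpha_i$. Probabilities in this section are over $x,x_1,\dots,x_n$.

**Lemma 2 (Reverse Comparison).** *There is an absolute constant $C$ such that the following holds for every weight rule and every $\Phi:\mathcal X\to\ell_2$ with $\|\Phi(\cdot)\|\equiv1$ and $\|\Phi\|_{\mathcal G}<\infty$. With probability at least $1-C\|\Phi\|_{\mathcal G}\,r_n$,*

$$
A>0,\qquad\|\alpha\|_2\le A,\qquad\Big\|\sum_i\alpha_i\Phi(x_i)-A\,\Phi(x)\Big\|\le A/2.\tag{3}
$$

Define the unit vectors and correlations

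$$
v_m(x)=m^{-1/2}(\varepsilon_j(x))_{m\le j<2m},\qquad u_i=\langle v_m(x),v_m(x_i)\rangle.
$$

A compactly supported signed measure $\beta$ on $\mathbb R$ has *order $R$* if its moments $M_l=\int u^l\,d\beta$ satisfy

$$
M_0=1,\qquad \tfrac12\le M_l\le\tfrac32\quad(1\le l\le R).
$$

Thus $\beta$ imitates evaluation at $u=1$. We write $\|\beta\|$ for its total variation.

**Lemma 3.** *Let $m,R\ge1$ and $h>0$. With probability at least $1-C_Rm^Rr_n-2ne^{-mh^2/2}$, we have $A>0$ and $\|\alpha\|_2\le A$, and the measure*

$$
\beta=A^{-1}\sum_i\alpha_i\delta_{u_i}
$$

*is supported in $[-h,h]$, has order $R$, and satisfies $\|\beta\|\le\sqrt n$.*

The next lemma is the main analytic step. Its conclusion has to be one-sided, because a large positive score does not mislead an argmin. It also has to tolerate moments beyond order $R$ that are very large and of either sign.

**Lemma 4.** *Let $F:\mathbb R\to\mathbb R$ be continuous and not analytic on any neighborhood of $0$. For all $s\in\mathbb N$, $\tau_0\in(0,1]$ and $K\ge1$ there are $R\in\mathbb N$ and $h_0>0$ with the following property. If $h\le h_0$ and $\beta$ is a measure of order $R$ on $[-h,h]$ with $\|\beta\|\le h^{-sR}$, then*

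$$
\int F(t+\tau u)\,d\beta(u)<-K\qquad\text{for some }|t|\le3,\ |\tau|\le\tau_0.
$$

## 4 Statistical Analysis

Our first result shows that the functional calculus of [1] is the largest possible.

**Theorem 5 (Analyticity Is Necessary).** *For a continuous $F:\mathbb R\to\mathbb R$, the following are equivalent.*

- *(a) $F$ is real analytic.*
- *(b) $F\circ\Delta_0$ is embeddable for every embeddable $\Delta_0$ on every compact $\mathcal Y$.*
- *(c) For every such $\Delta_0$, some weight rule with a polynomial rate is consistent for $F\circ\Delta_0$.*

*If (a) fails, a single choice of $\mathcal Y$, $\Delta_0$, $\rho$ and $c>0$ gives*

$$
\limsup_{n\to\infty}\ \mathbb E\,\mathcal E(\hat f_n)-\mathcal E^*\ge c
$$

*for all rules with a polynomial rate. If $F$ is also strictly increasing, $\Delta_0$ can be taken to be a squared Hilbert distance plus a constant.*

In particular, $C^\infty$ regularity does not suffice, however small a polynomial rate one accepts. The output set in Theorem 5 is built for the purpose. The next two results use standard output sets.

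**Theorem 6 (Wasserstein Loss).** *Let $\mathcal Y$ be the set of all probability measures on $[-1,1]^2$, and let $\Delta=W_2^2$. There are a continuous $y^*:\mathcal X\to\mathcal Y$ and constants $C,n_0$ such that, for the noiseless labels $y=y^*(x)$, every weight rule satisfies*

$$
\mathbb E\,\mathcal E(\hat f_n)-\mathcal E^*\ \ge\ 10^{-3}\Big(1-C(\log n)^{51}r_n-\frac2n\Big),\qquad n\ge n_0.
$$

Hence the estimator of [1] is inconsistent for this loss under every schedule $\lambda=n^{-\theta}$, $0<\theta<1$, and the loss is not embeddable. By Proposition 1, the best rate of a consistent rule lies between $(\log n)^{-51}$ and $(\log n)^{-1/2}$, up to constants.

Two is the least dimension in which this can happen. On an interval, $W_2$ is the $L^2$ distance between quantile functions, so $W_2^2$ is embeddable.

**Remark 1 (The Problem Is Easy).** On the set $y^*(\mathcal X)$ of labels that occur, the loss is embeddable and the problem is well specified (Appendix C). Restricting the argmin to that set gives the rate $n^{-1/4}$ of [1, Thm. 5]. The failure is caused by the other candidate outputs.

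For the Huber loss we can drop every restriction on the weights. Let

$$
\Delta(z,y)=\begin{cases}\|z-y\|^2,&\|z-y\|\le1,\\ 2\|z-y\|-1,&\text{otherwise.}\end{cases}
$$

**Theorem 7 (Huber Loss).** *Let $\mathcal Y$ be the unit ball of $\mathbb R^D$, where $D=1+m+m^2+m^3$, and let the labels be*

$$
y^*(x)=\tfrac14\big(0,\ v_m(x),\ v_m(x)^{\otimes2},\ v_m(x)^{\otimes3}\big).
$$

*For an absolute $c>0$, with probability at least $1-2ne^{-cm}$, every $\alpha\in\mathbb R^n$ satisfies one of the following:*

- *every minimizer $\hat z$ of $S$ has $\Delta(\hat z,y^*(x))>1/64$;*
- *every point of $y^*(\mathcal X)$ minimizes $S$, as happens for $\alpha=0$.*

So $\exp(\Omega(D^{1/3}))$ examples are needed even with cross-validated or learned weights. Ordinary kernel ridge regression has Huber risk $O(D^2/n)$ on the same problem (Appendix C).

## 5 Connection with Previous Work

**Loss Embeddings.** The framework of [1] was extended to further weights in [2], to smooth losses on manifolds in [3], and to Sinkhorn losses in [4]. These works give sufficient conditions. Remark 3 of [4] asks whether the unregularized Wasserstein distance can be treated in the same way. Theorem 6 gives a negative answer for $W_2^2$ on the square. It does not address histograms on one fixed finite support, the setting of [4].

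**Fréchet Regression.** Estimators of the form (1) also appear in [5, 6] and, as signed Wasserstein barycenters, in [7]. The recent kernel analysis [8] obtains polynomial rates under source and noise-complexity conditions on the whole family of loss contrasts. Nonnegative weights are covered by the classical approach of Stone [9]. We know of no earlier result that excludes the combination of consistency and polynomial rates for all weight rules.

**Functions That Operate.** The implication (a)⇒(b) is a Wiener–Lévy theorem. Its converse is essentially classical too: see [10] for Fourier algebras and [11] for tensor algebras, to which (2) is related by Grothendieck's inequality. Our contribution is the statistical converse (c)⇒(a). The absence of an embedding does not by itself say anything about the argmin in (1), or about other weights.

Lemma 4 is close in spirit to the theorems of Bernstein and Boas that deduce analyticity from the signs of derivatives [12]. Its proof uses the standard Ehrenpreis–Hörmander cutoff functions [13].

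## 6 Conclusions and Future Work

The analytic closure property of [1] cannot be extended by changing the weights, and the obstruction is already present for the Wasserstein and Huber losses. Our bounds concern estimators of the form (1) and are not information-theoretic. Theorems 5 and 6 assume that the weights do not depend on the labels, and they use infinite-dimensional inputs.

We have not optimized the exponents $51$ and $1/3$. It remains to find their sharp values, and to decide whether the Wasserstein loss admits an analogue of Theorem 7.

# Appendix

Part A treats weight rules, Part B proves the characterization of analytic functions, and Part C treats the two examples.

## Mathematical Setting

The set $\mathcal X$ lies on the unit sphere, so $k(x,x')=e^{-1}\sum_l\langle x,x'\rangle^l/l!$. The function $\langle W,x^{\otimes l}\rangle$ therefore has squared $\mathcal H$-norm at most $e\,l!\,\|W\|^2$. In particular $\|1\|_{\mathcal H}^2\le e$, and $k$ is universal by the Stone–Weierstrass theorem. Summing over coordinates gives

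$$
\|v_m^{\otimes l}\|_{\mathcal G}^2\le e\,l!\Big(\sum_{m\le j<2m}\frac1{mc_j^2}\Big)^l\le e\,l!\,(7m^2)^l.\tag{4}
$$

We use three known results.

**Comparison inequality** [1, Thm. 2]. Assume (2) and put $\mathcal R(g)=\mathbb E\|g(x)-\psi_2(y)\|^2$. If $f(x)$ minimizes $\langle\psi_1(\cdot),g(x)\rangle$, then $\mathcal E(f)-\mathcal E^*\le C_\Delta(\mathcal R(g)-\inf\mathcal R)^{1/2}$.

**Bernstein's theorems** [14]. A polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^N$ on the unit disk. Its coefficients are thus at most $3^N$ in modulus. Also, if the errors of best uniform polynomial approximation of a function on an interval decay geometrically in the degree, the function is analytic there.

**Kantorovich duality** [15, Thm. 5.10]. A coupling of compactly supported $\mu,\nu$ is optimal for $W_2$ if and only if there is a continuous $\omega$ on $\operatorname{supp}\nu$ such that, for almost every coupled pair $(p,y)$, the point $y$ maximizes $\langle p,\cdot\rangle-\omega$ on $\operatorname{supp}\nu$.

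## A Weight Rules

**Proof of Proposition 1.** (1) We use the leave-one-out argument of [16]. Let $\hat g(x)=\sum_i\alpha_i\psi_2(y_i)$. Add the test pair as example $n+1$, and let $\tilde g$ minimize

$$
\sum_{i\le n+1}\|g(x_i)-\psi_2(y_i)\|^2+n\lambda\|g\|_{\mathcal G}^2.
$$

By the Sherman–Morrison formula, the test residual of $\hat g$ equals that of $\tilde g$ times a factor in $[1,1+1/(n\lambda)]$. Exchangeability then gives

$$
\mathbb E\,\mathcal R(\hat g)\le\Big(1+\frac1{n\lambda}\Big)^2\inf_g\big\{\mathcal R(g)+\lambda\|g\|_{\mathcal G}^2\big\}.\tag{5}
$$

Universality and the comparison inequality yield consistency. For binary labels, (5) gives $\mathbb E(\hat g(x)-\eta(x))^2=O(\lambda+1/(n\lambda))$. The classification excess risk is at most $\mathbb E|\hat g(x)-\eta(x)|$, which proves the rate.

(2) Let $J=\lfloor\frac12\log_2n\rfloor$. Put uniform weights on the examples that share their first $J$ signs with $x$, or on all examples if there are none. The number of such examples is binomial with mean at least $\sqrt n$. So for bounded $\phi$, the sum $\sum_i\alpha_i\phi(y_i)$ is within $O(n^{-1/4})$ in $L^1$ of $\mathbb E[\phi(y)\mid\varepsilon_1,\dots,\varepsilon_J]$.

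The cells have diameter $O(J^{-1/2})$, and functions in the unit ball of $\mathcal H$ are $1$-Lipschitz. This gives the rate.

By martingale convergence, $S(z)\to\mathbb E[\Delta(z,y)\mid x]$ in $L^1$ for each $z$. Since $\alpha$ is a probability vector and $\Delta$ is uniformly continuous, a finite net shows that the supremum over $z$ of the difference also tends to $0$ in $L^1$. Consistency follows. ∎

**Proof of Lemma 2.** We first bound the label noise from below. Suppose $|\eta|\le1/2$. Given the inputs, $W=\sum_i\alpha_i(y_i-\eta(x_i))$ is centered, with $\mathbb EW^2\ge\frac34\|\alpha\|_2^2$ and $\mathbb EW^4\le7\|\alpha\|_2^4$. Hölder's inequality gives $\mathbb EW_+=\frac12\mathbb E|W|\ge c\|\alpha\|_2$. The Paley–Zygmund inequality then gives an absolute $c_0>0$ with

$$
\mathbb P(W\ge c_0\|\alpha\|_2)\ge c_0.\tag{6}
$$

Note that $\|\Phi\|_{\mathcal G}\ge1$, and put $\gamma=\min(c_0/4,\,0.01)/\|\Phi\|_{\mathcal G}$. Draw

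$$
\eta=\gamma\Big(\xi_0+\sum_j\xi_j\Phi_j\Big)
$$

with independent standard Gaussians $\xi_j$. Then $\mathbb E\|\eta\|_{\mathcal H}^2\le4\cdot10^{-4}$, so $\|\eta\|_{\mathcal H}>1/2$ has probability less than $0.005$.

Fix inputs for which (3) fails. Let $a=(1,\Phi(x))$ and $b=\sum_i\alpha_i(1,\Phi(x_i))$, so that $\eta(x)=\gamma\langle\xi,a\rangle$ and $\sum_i\alpha_i\eta(x_i)=\gamma\langle\xi,b\rangle$. We claim that

$$
\mathbb P_\xi\big(\langle\xi,a\rangle\le-0.01,\ \ \gamma\langle\xi,b\rangle\ge-c_0\|\alpha\|_2\big)\ge0.01.\tag{7}
$$

Suppose first that $b=0$ or that the angle between $a$ and $b$ is at least $0.1$. Then $\langle\xi,a\rangle<0\le\langle\xi,b\rangle$ has probability at least $0.1/(2\pi)$. The event $-0.01<\langle\xi,a\rangle<0$ has probability less than $0.003$, so (7) holds.

Otherwise $b=\kappa(a+d)$ with $\kappa>0$, $d\perp a$ and $\|d\|\le0.15$. Then $A\ge0.85\kappa$ and

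$$
\Big\|\sum_i\alpha_i\Phi(x_i)-A\Phi(x)\Big\|\le0.3\kappa\le A/2.
$$

Since (3) fails, we must have $\|\alpha\|_2>A\ge\|b\|/2$. The standard deviation of $\gamma\langle\xi,b\rangle$ is then at most $c_0\|\alpha\|_2/2$. The two events in (7) have probabilities at least $0.49$ and $0.97$, so (7) holds again.

On the event in (7), if also $\|\eta\|_{\mathcal H}\le1/2$, then (6) shows that the classifier outputs $+1$ with probability at least $c_0$, although $\eta(x)\le-0.01\gamma$. Averaging over $\xi$ and the inputs,

$$
r_n\ge\mathbb P\big((3)\text{ fails}\big)\cdot0.005\cdot c_0\cdot0.01\gamma.\qquad∎
$$

**Proof of Lemma 3.** Apply Lemma 2 to $\Phi=v_m^{\otimes l}$ for $1\le l\le R$, using (4). Taking the inner product with $v_m(x)^{\otimes l}$ in (3) gives $|M_l-1|\le1/2$. Also $\|\beta\|\le\sqrt n\,\|\alpha\|_2/A\le\sqrt n$. Finally, Hoeffding's inequality gives $\mathbb P(|u_i|>h)\le2e^{-mh^2/2}$ for each $i$. ∎

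## B Analyticity

**Proof of Lemma 4.** Dividing $F$ by a constant larger than $1$ only strengthens the claim, so assume $|F|\le1$ on $[-4,4]$. Suppose the claim fails for some $s,\tau_0,K$. Then for every $R$ there are arbitrarily small $h$ and measures $\beta$ as in the statement with

$$
\int F(t+\tau u)\,d\beta\ge-K\qquad(|t|\le3,\ |\tau|\le\tau_0).\tag{8}
$$

We show that $F$ is analytic near $0$. Fix $R$ and put $N=sR$.

*Step 1: a differential inequality.* Let $G$ be the convolution of $F$ with a smooth probability density supported in $[-1,1]$, chosen so that $|G-F|\le2^{-R}$ on $[-1,1]$. For $|t|\le2$, we have $|G(t)|\le1$ and (8) holds with $G$ in place of $F$.

Expand $G(t+\tau u)$ to order $N$ in $u$. The remainder contributes at most $C_Gh^{N+1}\|\beta\|\le C_Gh$ to the integral. Choose $h$ and $\beta$ so that this is at most $1$. Then

$$
P_\tau(t):=\sum_{l=0}^N\frac{M_l\tau^l}{l!}G^{(l)}(t)\ge-2K\qquad(|t|\le2,\ |\tau|\le\tau_0).
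$$

*Step 2: a two-sided bound.* Let $\varphi$ be the convolution of $\mathbf 1_{[-3/2,3/2]}$ with $N$ copies of the uniform density on $[-\frac1{2N},\frac1{2N}]$. It is nonnegative, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Placing each derivative on a different factor gives $\|\varphi^{(l)}\|_1\le3(2N)^l$ for $l\le N$.

Put $W_l=|M_l|(2N\tau_0)^l/l!$. Since $|P_\tau|\le P_\tau+4K$, integration by parts gives

$$
\int_{-1}^1|P_\tau|\le\int\varphi\,(P_\tau+4K)\le12K+3\sum_{l=0}^NW_l.
$$

Let $q$ maximize $W_l$ over $R\le l\le N$. Because $\beta$ has order $R$,

$$
\sum_{l<R}W_l\le\tfrac32e^{2N},\qquad W_q\ge W_R\ge\tfrac12\tau_0^N.
$$

Hence $\int_{-1}^1|P_\tau|\le C^NW_q$ for all $|\tau|\le\tau_0$, where $C\ge1$ depends only on $K$ and $\tau_0$.

*Step 3: isolating one derivative.* Apply Bernstein's coefficient bound to the polynomial

$$
\sigma\mapsto\int_{-1}^1\operatorname{sign}(G^{(q)}(t))\,P_{\tau_0\sigma}(t)\,dt.
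$$

Its coefficient of degree $q$ has modulus $W_q(2N)^{-q}\int_{-1}^1|G^{(q)}|$. The factor $W_q$ cancels. Since $N\le sq$, we obtain

$$
\int_{-1}^1|G^{(q)}|\le(3C)^N(2N)^q\le(C_1q)^q,\qquad C_1=2s(3C)^s.
$$

*Step 4: polynomial approximation.* Put $\theta=1/(4eC_1)$, which does not depend on $R$. On $[-\theta,\theta]$, the function $G$ differs from its Taylor polynomial of degree $q-1$ by at most

$$
\frac{\theta^{q-1}}{(q-1)!}(C_1q)^q\le\frac q\theta\,4^{-q}\le\frac{2^{-R}}\theta.
$$

So for every $R$, the function $F$ is within $(1+1/\theta)2^{-R}$ of a polynomial of degree at most $sR$ on $[-\theta,\theta]$. By Bernstein's theorem $F$ is analytic there, a contradiction. ∎

**Proof of Theorem 5.** *(a)⇒(b).* We include the localization needed when $F$ is not given by a single power series. Write $\Delta_0$ as in (2). Cover $\mathcal Y$ by finitely many open sets on which $\psi_1$ and $\psi_2$ oscillate by at most $\theta^2$. For two such sets $U,U'$, fix $z_0\in U$ and $y_0\in U'$, and put $t_0=\Delta_0(z_0,y_0)$. On $U\times U'$ we have $\Delta_0-t_0=\langle p(z),q(y)\rangle$, where

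$$
p(z)=\Big(\frac{\psi_1(z)-\psi_1(z_0)}\theta,\ \theta\psi_1(z_0)\Big),\qquad q(y)=\Big(\theta\psi_2(y),\ \frac{\psi_2(y)-\psi_2(y_0)}\theta\Big).
$$

Both vectors have norm $O(\theta)$. The radius of convergence of $F(t_0+t)=\sum_la_lt^l$ is bounded below for $t_0$ in the range of $\Delta_0$. For small $\theta$, the maps

$$
\big(\operatorname{sign}(a_l)|a_l|^{1/2}p^{\otimes l}\big)_l\qquad\text{and}\qquad\big(|a_l|^{1/2}q^{\otimes l}\big)_l
$$

are therefore bounded and continuous, and they factor $F\circ\Delta_0$ on $U\times U'$. Multiplying by a partition of unity in each variable and taking the direct sum gives a global factorization.

*(b)⇒(c)* follows from Proposition 1.

*(c)⇒(a).* Suppose $F$ is not analytic near $t_0$.

*Parameters.* For $j\ge1$ put $\sigma_j=2^{-j/2}$. Apply Lemma 4 to $F(t_0+\cdot)$ with $s=K=j$ and $\tau_0=\sigma_j^2$, obtaining $R_j$ and $h_{0,j}$. For an integer $L_j\ge2$, set

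$$
h_j=1/L_j,\qquad m_j=L_j^3,\qquad n_j=L_j^{2jR_j}.
$$

Take $L_j$ so large that $h_j\le h_{0,j}$, $C_{R_j}\le L_j$ and $2n_je^{-L_j/2}\le1/j$. Note that $\sqrt{n_j}=h_j^{-jR_j}$.

At sample size $n_j$, the event of Lemma 3 with parameters $m_j,R_j,h_j$ fails with probability at most $n_j^{2/j}r_{n_j}+1/j$. This tends to $0$ for every rule with a polynomial rate.

*The problem.* In the Hilbert sum $\mathbb Ra\oplus\mathbb Re_0\oplus\bigoplus_j\mathbb R^{m_j}$, with unit vectors $a$ and $e_0$, define

$$
Q=\Big\{be_0+\sum_jz_j:\ |b|\le3,\ z_j\in\mathbb R^{m_j},\ \|z_j\|\le\sigma_j\Big\},\qquad g(x)=\sum_j\sigma_jv_{m_j}(x).
$$

The set $\mathcal Y=Q\cup\{a\}$ is compact, and $\|g(x)\|=1$. Let $\Delta_0(z,y)=\|z-y\|^2+t_0-5$, which is embeddable.

If $F$ is not strictly increasing, we modify $\Delta_0$ at $a$. Since $F$ is not constant, there are $t_1,t_2$ with $F(t_1)<F(t_2)$. Set $\Delta_0(a,a)=t_1$ and $\Delta_0(a,z)=\Delta_0(z,a)=t_2$ for $z\in Q$. This preserves embeddability because $a$ is isolated.

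In both cases $\Delta=F\circ\Delta_0$ has two properties: $\Delta(a,g(x))$ is constant in $x$, and

$$
\kappa:=\min_{z\in Q}\Delta(z,a)-\Delta(a,a)>0.
$$

Put $B=\max|\Delta|$ and choose $w\in(0,1)$ with $(1-w)\kappa-2wB\ge\kappa/2$. Given $x$, let the label be $g(x)$ with probability $w$ and $a$ otherwise. Then $a$ is optimal at every input, and every $z\in Q$ has conditional excess risk at least $\kappa/2$.

*A wrong output with a lower score.* Fix inputs in the event of Lemma 3 at sample size $n_j$, and rescale $\alpha$ so that $A=1$. Lemma 4 gives $|t|\le3$ and $|\tau|\le\sigma_j^2$ with

$$
\sum_i\alpha_iF(t_0+t+\tau u_i)<-j.
$$

Define

$$
z=\Big(4+t-\frac{\tau^2}{4\sigma_j^2}\Big)^{1/2}e_0-\frac\tau{2\sigma_j}v_{m_j}(x)\ \in Q.
$$

Then $\Delta_0(z,g(x_i))=t_0+t+\tau u_i$, and $z$ depends only on the inputs.

Given the inputs, $S(z)-S(a)$ has mean at most $-wj+2B$ and variance at most $4B^2\|\alpha\|_2^2\le4B^2$. By Chebyshev's inequality it is negative with probability tending to $1$. In that case every minimizer of $S$ lies in $Q$. The expected excess risk at sample size $n_j$ is therefore at least $\kappa/2-o(1)$. ∎

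## C Wasserstein and Huber Losses

### C.1 The Wasserstein Loss

For $m\in\{1,2,4,\dots\}$ and $m\le j<2m$, put $w_j=1/(4m^2)$. Then $\sum_jw_j=1/2$ and $w_j\le j^{-2}$. Divide $[0,1/2)$ into consecutive intervals of lengths $w_j$, with midpoints $b_j$. Call the four points $(\pm1,0)$, $(0,\pm1)$ *poles*, and define

$$
\nu_x=\frac18\sum_{o\text{ a pole}}\delta_o+\sum_jw_j\,\delta_{(b_j+\varepsilon_j(x)w_j/8,\ 0)}.
$$

The label $y^*(x)$ is the image of $\nu_x$ under $p\mapsto p/100$.

Matching corresponding atoms of $\nu_x$ and $\nu_{x'}$ sends each atom to its nearest target, so this coupling is optimal. Thus

$$
W_2(y^*(x),y^*(x'))=\|\psi(x)-\psi(x')\|,\qquad\psi(x)=\big(w_j^{3/2}\varepsilon_j(x)/800\big)_j.
$$

The map $\psi$ is continuous, has constant norm, and satisfies $\|\psi\|_{\mathcal G}<\infty$. This proves the continuity of $y^*$ and Remark 1.

Against other outputs, the transport cost has a kink as a function of the correlation.

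**Lemma 8.** *Let $m\ge2$ be a power of two. For every $x\in\mathcal X$ and $t\in[-1,1]$ there are $\mu_{x,t}\in\mathcal Y$ and $c_{x,t}\in[0,1]$ such that, for all $x'$,*

$$
W_2^2(\mu_{x,t},\nu_{x'})=c_{x,t}+2^{-11}m^{-5}\,\big|\langle v_m(x),v_m(x')\rangle-t\big|.
$$

*Proof.* Put $w=1/(4m^2)$, $\ell=w/4$ and $\theta=m(1-t)/2$. Call $j$ *active* if $m\le j<2m$, and for such $j$ put $p_j^\pm=b_j\pm\varepsilon_j(x)w/8$. The measure $\mu_{x,t}$ consists of:

- for each active $j$, an upper and a lower atom, each of mass $w$, at $\big(p_j^\pm,\ \pm\frac12(1+(p_j^\pm)^2)\big)$;
- for each inactive $j$, mass $w_j$ at $(b_j,0)$;
- mass $\frac18-\theta w$ at $(0,1)$, mass $\frac18-(m-\theta)w$ at $(0,-1)$, and mass $\frac18$ at each of $(\pm1,0)$.

Call the poles and all points $(b_j\pm w_j/8,0)$ *sites*. Let $d(p)$ be the distance from $p$ to the set of sites, and put $c_{x,t}=\int d^2\,d\mu_{x,t}$. The nearest sites of upper atom $j$ are $(p_j^+,0)$ and $(0,1)$, which are equidistant from it. Those of lower atom $j$ are $(p_j^-,0)$ and $(0,-1)$. Those of inactive atom $j$ are its two adjacent sites.

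Let $\kappa$ be the number of active $j$ with $\varepsilon_j(x')\ne\varepsilon_j(x)$.

*Lower bound.* Let $\Sigma^+$ consist of $(0,1)$ and the sites $(p_j^+,0)$. Then $\nu_{x'}(\Sigma^+)=\frac18+(m-\kappa)w$. The upper atoms and the atom at $(0,1)$ have total mass $\frac18+(m-\theta)w$. So at least $(\theta-\kappa)w$ of mass must reach $\Sigma^+$ from the other atoms.

Each such other atom $p$ is at squared distance at least $d(p)^2+\ell^2$ from $\Sigma^+$. For lower atoms this holds because distinct active sites are at least $\ell$ apart. For inactive atoms it holds because $d(p)=w_j/8$, while active sites are at distance at least $w_j/2+3w/8$. The cases involving a pole are immediate.

Every coupling therefore costs at least $c_{x,t}+w\ell^2(\theta-\kappa)$. The same argument with the lower atoms gives $c_{x,t}+w\ell^2(\kappa-\theta)$.

*Upper bound.* Choose $\lambda_j\in[0,1]$, for active $j$, with $\sum_j\lambda_j=\theta$. Upper atom $j$ sends a fraction $\lambda_j$ of its mass to $(0,1)$ and the rest to atom $j$ of $\nu_{x'}$. Lower atom $j$ sends a fraction $\lambda_j$ to that same atom and the rest to $(0,-1)$. Inactive atoms go to the corresponding atoms of $\nu_{x'}$, and mass at the poles stays in place. This is a coupling, with cost

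$$
c_{x,t}+w\ell^2\sum_j\big|\lambda_j-\mathbf 1\{\varepsilon_j(x')\ne\varepsilon_j(x)\}\big|.
$$

The least possible value of the sum is $|\kappa-\theta|$, which matches the lower bound.

Finally, $|\kappa-\theta|=\frac m2|\langle v_m(x),v_m(x')\rangle-t|$ and $w\ell^2m/2=2^{-11}m^{-5}$. ∎

A very negative score at one wrong output is not enough, since outputs near the truth might score lower still. The poles rule this out. Write

$$
W_2^2(\mu,\nu)=V(\mu)+V(\nu)-2\Gamma(\mu,\nu),
$$

where $V$ is the second moment and $\Gamma$ is the maximum of $\int\langle p,y\rangle\,d\pi$ over couplings $\pi$. Call $\mu$ *concentrated* if $\mu\{\|p\|_\infty>0.1\}<1/8$.

**Lemma 9.** *For every concentrated $\mu\in\mathcal Y$ there are $\mu'\in\mathcal Y$ and $\bar s\in[0,1]$ such that $\Gamma(\mu',\nu_x)=2\Gamma(\mu,\nu_x)-\bar s$ for all $x$.*

*Proof.* Put $s(p)=(\|p\|_\infty-\frac12)_+$. Let $Tp$ have coordinates $\operatorname{sign}(p_l)(|p_l|-s(p))_+$, so that $\|Tp\|_\infty\le1/2$. Set $\mu'=(2T)_\#\mu$ and $\bar s=2\int s\,d\mu$. Neither depends on $x$.

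Fix $x$, an optimal coupling of $\mu$ and $\nu_x$, and its potential $\omega$. Since $\mu$ is concentrated, each pole $o$ is a maximizer for some $p_o$ with $\|p_o\|_\infty\le0.1$. Hence, for every $y\in\operatorname{supp}\nu_x$,

$$
\omega(o)-\omega(y)\le\langle p_o,o-y\rangle\le0.2.
$$

If $y$ is a maximizer for $p$, comparison with a pole satisfying $\langle p,o\rangle=\|p\|_\infty$ gives $\langle p,y\rangle\ge\|p\|_\infty-0.2$. Support points other than poles have $\langle p,y\rangle\le\|p\|_\infty/2$. So when $\|p\|_\infty\ge1/2$, all maximizers for $p$ lie in

$$
O(p)=\{o\text{ a pole}:\ \langle p,o\rangle\ge\|p\|_\infty-0.2\}.
$$

If $s(p)>0$, then $\|Tp\|_\infty=1/2$, $O(Tp)=O(p)$, and $\langle Tp,o\rangle=\langle p,o\rangle-s(p)$ on this set. Thus $p$ and $Tp$ have the same maximizers. If $s(p)=0$, then $Tp=p$.

Applying $T$ to the first coordinate of the coupling therefore preserves optimality and lowers the correlation by $\int s\,d\mu$. Dilating by $2$ gives the claim. ∎

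**Proof of Theorem 6.** Let $m$ be the least power of two with $m\ge(4\log n)^3$. Apply Lemma 3 with $h=m^{-1/3}$ and $R=17$. Apply Lemma 2 also to

$$
\Phi_0(x)=\zeta(4)^{-1/2}\big(\varepsilon_j(x)/j^2\big)_j,
$$

which has finite $\mathcal G$-norm. Both conclusions hold with probability at least $1-C(\log n)^{51}r_n-2/n$. Work on this event and rescale so that $A=1$.

Put $\Lambda(\mu)=\sum_i\alpha_i\Gamma(\mu,\nu_{x_i})$. We first show that $\sup\Lambda$ is large. The function $\varphi(t)=(1-(t/h)^{15})/(2h)$ is a probability density on $[-h,h]$. On that interval, $P(u)=\int|u-t|\varphi(t)\,dt$ satisfies $P''=2\varphi$, so

$$
P(u)=P(0)+P'(0)u+\frac{u^2}{2h}-\frac{u^{17}}{272\,h^{16}},\qquad|P(0)|,|P'(0)|\le1.
$$

Since $\beta$ has order $17$, we get $\int P\,d\beta\le-10^{-3}h^{-16}$ for large $n$. Hence some $t\in[-h,h]$ satisfies

$$
\int|u-t|\,d\beta\le-10^{-3}m^{16/3}.
$$

Next,

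$$
V(\nu_x)=V_0+\tfrac14\sum_jw_j^2b_j\varepsilon_j(x)=V_0+\langle q,\Phi_0(x)\rangle,
$$

with $V_0\ge0$ and $\|q\|\le1$. By (3), $\sum_i\alpha_iV(\nu_{x_i})\ge-3/2$. Lemma 8 now gives

$$
2\Lambda(\mu_{x,t})\ge2^{-11}10^{-3}m^{1/3}-\tfrac52.
$$

So $\sup\Lambda>201$ for $n\ge n_0$, where $n_0$ is an absolute constant.

The score is $S(\mu)=V(\mu)-\Lambda(\mu)/50+\text{const}$, and $0\le V\le2$. Every minimizer $\hat\mu$ thus satisfies $\sup\Lambda\le\Lambda(\hat\mu)+100$. If $\hat\mu$ were concentrated, Lemma 9 would give

$$
2\Lambda(\hat\mu)-1\le\Lambda(\hat\mu)+100,
$$

and hence $\sup\Lambda\le201$. Therefore $\hat\mu$ is not concentrated.

The true label is supported in $[-0.01,0.01]^2$, so $W_2^2(\hat\mu,y^*(x))\ge0.09^2/8>10^{-3}$. Since $\mathcal E^*=0$, the theorem follows. ∎

### C.2 The Huber Loss

**Proof of Theorem 7.** Put $h=10^{-4}$. With probability at least $1-2ne^{-mh^2/2}$, all $|u_i|\le h$. On this event, fix any $\alpha$ and suppose that some minimizer $\hat z$ has $\Delta(\hat z,y^*(x))\le1/64$, that is, $\|\hat z-y^*(x)\|\le1/8$.

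All labels have norm $\sqrt3/4$. The open ball $U=\{\|z\|<1-\sqrt3/4\}$ contains $\hat z$ and $y^*(\mathcal X)$. On $U$ the score is quadratic:

$$
S(z)=A\|z\|^2-2\langle z,\bar y\rangle+\tfrac3{16}A,\qquad\bar y=\sum_i\alpha_iy_i.
$$

Interior minimality gives $A\ge0$ and $\bar y=A\hat z$. If $A=0$, then $S$ is constant on $U$ and the second alternative of the theorem holds.

It remains to exclude $A>0$. Rescale so that $A=1$. Then $\hat z=\bar y$ and $S(\hat z)\ge-1$. Each block of the inequality $\|\bar y-y^*(x)\|\le1/8$ gives

$$
\Big\|\sum_i\alpha_iv_m(x_i)^{\otimes l}-v_m(x)^{\otimes l}\Big\|\le\tfrac12,\qquad l=1,2,3.
$$

So $\beta=\sum_i\alpha_i\delta_{u_i}$ has order $3$.

Put $a=h/4$. For $|t|\le a$, define

$$
z_t=\big((\tfrac9{16}-t)^{1/2},\ -\tfrac12v_m(x),\ 0,\ 0\big)\in\mathcal Y.
$$

Then $\|z_t-y_i\|^2=1-t+u_i/4$. Let $H(w)=(\sqrt{1+w}-1)^2$ for $w\ge0$ and $H(w)=0$ for $w<0$. The Huber loss at squared distance $1+w$ equals $1+w-H(w)$, so

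$$
S(z_t)\le2-\int H(u/4-t)\,d\beta(u).\tag{9}
$$

We now average over $t$ so that $H$ becomes a cubic polynomial. Let $\varphi$ solve the Volterra equation

$$
\varphi(w)=1+\frac32\int_{-a}^w(1+w-t)^{-5/2}\varphi(t)\,dt,\qquad|w|\le a.
$$

The integral operator is positive and has norm at most $3a\le1/2$ on $C[-a,a]$. Its Neumann series gives a solution with $1\le\varphi\le2$. Put

$$
Z=\int_{-a}^a\varphi\le h,\qquad P(w)=Z^{-1}\int_{-a}^aH(w-t)\varphi(t)\,dt.
$$

We have $H(0)=H'(0)=0$ and $H''(w)=\frac12(1+w)^{-3/2}$ for $w>0$. Therefore, on $[-a,a]$,

$$
ZP'''(w)=\tfrac12\varphi(w)-\tfrac34\int_{-a}^w(1+w-t)^{-5/2}\varphi(t)\,dt=\tfrac12.
$$

So $P$ is a cubic on $[-a,a]$, with leading coefficient $1/(12Z)$. Its other coefficients are nonnegative because $H,H',H''\ge0$. Since $\beta$ has order $3$,

$$
\int P(u/4)\,d\beta\ge\frac{1/2}{12\cdot64\,h}>6.
$$

Averaging (9) with density $\varphi/Z$ gives a $t$ with $S(z_t)<-4<S(\hat z)$. This contradicts the minimality of $\hat z$. ∎

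For the comparison stated after Theorem 7, note that (4) gives $\|y^*\|_{\mathcal G}^2=O(m^6)=O(D^2)$. By (5) with $\lambda=1/n$, kernel ridge regression has expected squared error $O(D^2/n)$. Projection onto $\mathcal Y$ does not increase this error, and the Huber loss is at most the squared loss.
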